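\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\WN}{\mathsf{W}_N}
\newcommand{\hmu}{{\hat\mu}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
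\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Diffusion Models and Implicit Regularisation:\\
Gradient Descent is Geometry Adaptive Until It Memorises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model that minimises its training loss exactly returns its training set, so its ability to generalise must come from regularisation. This has been modelled by smoothing the empirical score with a kernel. We analyse the smoothing that training itself performs, for a single wide two-layer ReLU network trained by stochastic gradient descent on $N$ examples. For every Ahlfors regular data distribution of dimension $d>2$, we prove that memorisation sets in at training time $N^{1+1/d}$, up to logarithmic factors. At all earlier times the generated distribution agrees with one that does not depend on the training set, to within a vanishing fraction of the spacing between examples. At all later times it agrees with the empirical measure to the same precision. We also show that, for any bounded data distribution, the model competes with the best approximating smooth manifold. In particular, early stopping attains the minimax Wasserstein rate on an unknown manifold up to logarithmic factors, for smoothness below $(d-1)/2$ with ReLU and for any smoothness with a power of ReLU. In contrast, smoothing the score with a centred probability kernel cannot beat the rate $N^{-2/d}$, even on a sphere.
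\end{abstract}

\section{Introduction: Training, generalisation and memorisation}\label{sec:intro}

Diffusion models \citep{ho2020,song2021} learn from examples and then produce samples that are not among those examples. They do so only for a while: if training continues for long enough, the same model starts to return its training set \citep{bonnaire2025,favero2025}. This paper determines, for a concrete network and training algorithm, when this happens and how good the model is until then.

Let $\mu$ be a data distribution on the closed unit ball $\ball\subset\R^D$, let $S=\{x_i\}_{i=1}^N$ be an i.i.d.\ sample from it, and let $\hmu$ be the empirical measure. For a law $\nu$ on $\ball$, take independent $X\sim\nu$ and $Z\sim\mathcal N(0,I_D)$, and let $p^\nu_\sigma$ be the density of $X+\sigma Z$. Its score is equivalent to the \emph{denoiser}
\[
 m^\nu(y,\sigma):=\E[X\mid X+\sigma Z=y]=y+\sigma^2\nabla\log p^\nu_\sigma(y).
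\]
Given an approximation $F$ of the denoiser, one generates samples with the reverse SDE
\begin{equation}\label{eq:sde}
 \dd Y=\frac{F(Y,\sigma)-Y}{\sigma^2}\,\dd\tau+\dd \mathsf B_\tau,\qquad \sigma^2=\sigma_{\max}^2-\tau ,
\end{equation}
where $\mathsf B$ is a Brownian motion. We write $Y_\sigma$ for the state at noise level $\sigma$. If $F=m^\nu$ and the initial law is $p^\nu_{\sigma_{\max}}$, then \eqref{eq:sde} is the time reversal of the noising process and $Y_\sigma\sim p^\nu_\sigma$ \citep{haussmann1986}. To learn $F$, one draws $\sigma$ from a distribution $\pi$ and uses the denoising loss
\begin{equation}\label{eq:loss}
 \cL_\nu(F):=\E|F(X+\sigma Z,\sigma)-X|^2=\|F-m^\nu\|_\nu^2+\cL_\nu(m^\nu),
\end{equation}
where $\|F\|_\nu^2:=\E|F(X+\sigma Z,\sigma)|^2$. Only $\cL_\hmu$ is available, and its minimiser $m^\hmu$ generates the training set.

\citet{farghly2025} model the regularisation that prevents this by averaging the empirical score against a probability kernel. They show that such \emph{log-domain smoothing} acts mostly along the data manifold. They ask whether it yields optimal generalisation bounds, which smoothing a neural network really performs, and what the framework says about memorisation. We address these questions for one wide two-layer network, shared by all noise levels and trained on $\cL_\hmu$ by stochastic gradient descent (SGD) with no penalty.
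\begin{enumerate}
\item \emph{There is a sharp memorisation time} (Theorem~\ref{thm:transition}). For ReLU and data of intrinsic dimension $d>2$, it equals $N^{1+1/d}$ up to logarithmic factors. The theorem concerns the generated samples, covers all times on both sides of the transition, and requires no smoothness of the data.
\item \emph{Training adapts to the best available geometry} (Theorem~\ref{thm:oracle}). For arbitrary $\mu$ we prove an oracle inequality over smooth densities on smooth manifolds. When $\mu$ is itself of this form, early stopping gives the minimax rate up to logarithmic factors.
\item \emph{Centred probability kernels are not optimal} (Proposition~\ref{prop:barrier}). They cannot beat $N^{-2/d}$, while the trained ReLU network beats $N^{-1/4}$ on smooth data of every dimension $d\ge3$.
\end{enumerate}

\section{Gradient descent smooths in the log-domain}\label{sec:setting}

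In this section we fix the algorithm, identify the smoothing that it applies to the empirical score, and show that probability kernels are too restrictive a model for it.

\subsection{The network, its training and the sampler}

Let $N\ge3$, and let $\pi$ be the law under which $\log\sigma$ is uniform on $[-\log N,\log N]$. Fix an integer $k\ge1$ and let $\phi(t)=\max(t,0)^k$, with $\phi'(0)=0$. The ReLU is the case $k=1$. We normalise the input and use a network of even width $n$:
\[
 u=\Phi(y,\sigma):=\frac{(y,\sigma)}{\sqrt{|y|^2+(1+\sigma)^2}},\qquad \bar u:=(u,1),\qquad
 f_\theta(y,\sigma):=\frac1{\sqrt n}\sum_{j=1}^n a_j\,\phi(v_j\cdot\bar u).
\]
For $j\le n/2$, the weights $v_j$ and $a_j$ are initialised independently and uniformly on $[-1,1]^{D+2}$ and $\{\pm1\}^D$. We set $(v_{j+n/2},a_{j+n/2})=(v_j,-a_j)$, so the initial network is zero. Both layers are trained. Each step draws a fresh $(X,\sigma,Z)\sim\hmu\otimes\pi\otimes\mathcal N(0,I_D)$ and updates
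\[
 \theta\leftarrow\theta-\tfrac\gamma2\nabla_\theta|f_\theta(X+\sigma Z,\sigma)-X|^2 .
\]
The \emph{training time} $T$ is $\gamma$ times the number of steps, and $f_T$ is the last iterate. The following assumption holds throughout. We have not optimised its exponents.

\begin{assumption}[Width and step size]\label{ass:lazy}
$T\ge1$, $\gamma\le(NT)^{-4}$ and $n\ge N^{12}T^{k+9}$.
\end{assumption}

When sampling, we clip the predicted noise at $R:=\sqrt D+3\sqrt{\log N}$. That is, we replace $F(y,\sigma)$ by its projection $\tilde F(y,\sigma)$ onto the closed ball $B_{R\sigma}(y)$. We run \eqref{eq:sde} with $\tilde F$ from $Y_N\sim\mathcal N(0,N^2I_D)$ down to $\sigma=1/N$, and project the result onto $\ball$. The drift is bounded, so the output has a well-defined law $\Q(F)$. The generated distribution is
\[
 \mu_T:=\Q(f_T).
\]
None of these steps uses the geometry of $\mu$.

\subsection{The smoothing performed by training}

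Write $w=(y,\sigma)$. The neural tangent kernel \citep{jacot2018} of the network is
\[
 K(w,w')=\E_v\big[\phi(v\cdot\bar u)\phi(v\cdot\bar u')+\phi'(v\cdot\bar u)\phi'(v\cdot\bar u')\,\bar u\cdot\bar u'\big].
\]
Let $\cH_0$ be its reproducing kernel Hilbert space and let $\cH=\cH_0^D$. For a law $\nu$ on $\ball$, define $g^\nu_t\in\cH$ by the gradient flow
\begin{equation}\label{eq:flow}
 \partial_t g^\nu_t=-L_\nu(g^\nu_t-m^\nu),\qquad g_0^\nu=0,\qquad L_\nu F:=\E[K(\cdot,W)F(W)],
\end{equation}
where $W=(X+\sigma Z,\sigma)$ and $X\sim\nu$. The trained network generates almost the same distribution as this flow.

\begin{proposition}\label{prop:width}
For every training set, $\E\big[\TV(\mu_T,\Q(g^\hmu_T))\mid S\big]\le C/N$, where $C$ depends only on $D$ and $k$.
\end{proposition}

Solving \eqref{eq:flow} gives
\begin{equation}\label{eq:smoother}
 g^\hmu_T=(I-e^{-TL_\hmu})\,m^\hmu .
\end{equation}
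Since $m^\hmu$ is an affine function of $\nabla\log p^\hmu_\sigma$, training is a linear smoothing in the log-domain. Its kernel depends on the location and on the data, mixes noise levels, and need not be positive.

\subsection{Probability kernels cannot be optimal}

Now consider the smoothed score
\[
 s^\kappa(y,\sigma)=\int\nabla\log p^\hmu_\sigma(y')\,\kappa_{y,\sigma}(\dd y'),
\]
where $\kappa_{y,\sigma}$ is a probability measure with mean $y$. It may depend in any measurable way on $y$, $\sigma$ and $S$. When $\kappa$ is convolution with a centred law of finite variance, \citet{farghly2025} also study the density $\hat p^\kappa_\epsilon\propto\exp(\kappa*\log p^\hmu_\epsilon)$.

\begin{proposition}\label{prop:barrier}
Let $D\ge d+2$ and let $\mu$ be uniform on the unit sphere of $\R^{d+1}\times\{0\}$. Let $q$ be either $\hat p^\kappa_\epsilon$, or the law of $Y_\epsilon$ when \eqref{eq:sde} is run with $F=y+\sigma^2s^\kappa$ from $\mathcal N(0,\sigma_{\max}^2I_D)$. There is $c=c(d,D)>0$ such that, for every training set, every $\kappa$ and all $0<\epsilon\le\sigma_{\max}$,
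\[
 W_1(q,\mu)\ge cN^{-2/d}.
\]
\end{proposition}

The obstruction is that the smoothed denoiser is a barycentre of training points \citep{scarvelis2025}, and barycentres fall inside a curved manifold. The minimax rate for $\beta$-smooth densities is $N^{-(\beta+1)/(2\beta+d)}$, which is faster than $N^{-2/d}$ as soon as $\beta(d-4)>d$. For centred probability kernels, the question of optimality therefore has a negative answer in general. We will see that for \eqref{eq:smoother} the answer is positive.

\section{A sharp transition from generalisation to memorisation}\label{sec:transition}

In this section we assume only that the data have a dimension, which need not be an integer.

\begin{assumption}[Ahlfors regularity]\label{ass:ahlfors}
There are $d\in(2,D]$ and $\Gamma\ge1$ such that $\Gamma^{-1}r^d\le\mu(B_r(x))\le\Gamma r^d$ for all $x\in\supp\mu$ and $r\le1$.
\end{assumption}

This covers densities bounded above and below on compact manifolds, with or without boundary, and finite mixtures of these with a common dimension. It also covers many fractals.

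\subsection{Warm-up: training time as a bandwidth}

We begin with a heuristic that identifies the right scale. Consider a bump of height one and radius $r$, placed near the data at noise level about $r$. Its squared norm in $\cH$ is of order $r^{-(2k-1)}$. Up to a logarithm, a fraction $r^d$ of the training inputs falls on it. Gradient flow should therefore learn it at rate $r^{d+2k-1}$, and at time $T$ it should resolve the scale
\begin{equation}\label{eq:h}
 h:=T^{-1/(2s)},\qquad s:=k+\frac{d-1}2 .
\end{equation}
Neighbouring training points are about $\delta:=N^{-1/d}$ apart, and $h=\delta$ at the time
\[
 T_*:=N^{2s/d}=N^{1+(2k-1)/d}.
\]

\subsection{The memorisation time}

To tell a copy from a new sample, distances must be measured in units of $\delta$. We use
\[
 \WN(\nu,\nu'):=\inf\E\min\{1,|Y-Y'|/\delta\},
\]
where the infimum is over couplings of $Y\sim\nu$ and $Y'\sim\nu'$. We compare $\mu_T$ with the empirical measure and with
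\[
 \mu^\infty_T:=\Q(g^\mu_T),
\]
the model trained for the same time on the population loss. The latter does not depend on $S$.

\begin{theorem}\label{thm:transition}
Suppose that Assumption~\ref{ass:ahlfors} holds. There are $C,c>0$, depending only on $D,d,k,\Gamma$, such that for all $T\ge1$,
\begin{align}
 \E\,\WN(\mu_T,\mu_T^\infty)&\le C(\log N)^C\,(T/T_*)^c,\label{eq:before}\\
 \E\,\WN(\mu_T,\hmu)&\le C(\log N)^C\big((T_*/T)^{1/(2s)}+N^{-1/2}\big).\label{eq:after}
\end{align}
For the ReLU, $T_*=N^{1+1/d}$.
\end{theorem}

The harder bound is \eqref{eq:before}. The two models may both be at distance of order $h\gg\delta$ from $\mu$, so they cannot be compared through $\mu$. We split the sampling path into three parts instead. Well above noise level $h$, both models follow the exact reverse process. Between $h$ and $\delta$, both may be inaccurate, but their denoisers differ by only about $h/\sqrt{Nh^d}$. A maximal inequality shows that this remains true along the paths that the samplers actually take, and $h/\sqrt{Nh^d}\ll\delta$ because $d>2$. Well below $\delta$, neither sampler moves far.

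\subsection{Copying and reproducibility}

The theorem determines two quantities that are measured in experiments. One is the rate of copying. The other is the agreement between models trained on different data \citep{kadkhodaie2024,zhang2024}.

\begin{corollary}\label{cor:copy}
In the setting of Theorem~\ref{thm:transition}, let $Y\sim\mu_T$, let $\mu_T'$ be trained on an independent sample of size $N$, and fix $\eta\in(0,1/4)$. There are $C,c>0$ such that the following hold as $N\to\infty$.
\begin{enumerate}
\item If $T\le T_*(\log N)^{-C}$, then $\prob(\dist(Y,S)\le\eta\delta)\le\Gamma(4\eta)^d+o(1)$ and $\E\,\WN(\mu_T,\mu_T')\to0$.
\item If $T\ge T_*(\log N)^{C}$, then $\prob(\dist(Y,S)\le\eta\delta)\to1$ and $\E\,\WN(\mu_T,\mu_T')\ge c-o(1)$.
\end{enumerate}
\end{corollary}

A fresh draw from $\mu$ also lands within $\eta\delta$ of $S$ with probability of order $\eta^d$. So before $T_*$, the model comes close to its training points no more often than chance, up to a constant.

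\section{Beyond the manifold hypothesis: geometric bias and optimal rates}\label{sec:oracle}

A model that does not copy may still be poor, so we now bound its error. \citet{farghly2025} argue that data need not have one true manifold, and that one should ask which geometry an algorithm prefers. Accordingly we make no assumption on $\mu$, and use manifolds only as competitors. Below, $C^\beta$ is the H\"older class of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the last being H\"older with exponent $\beta-\lceil\beta\rceil+1$.

\begin{definition}\label{def:class}
For an integer $3\le d\le D$, $\beta>0$ and $\Gamma\ge1$, let $\cP(d,\beta,\Gamma)$ be the set of laws $\nu$ on $\ball$ with the following property. For each $x\in\supp\nu$ there are a $d$-dimensional subspace $T_x$ and maps $\psi:T_x\to T_x^\perp$ and $\varrho:T_x\to[1/\Gamma,\infty)$ with
\[
 \psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\|\psi\|_{C^{\beta+1}}\le\Gamma,\qquad\|\varrho\|_{C^\beta}\le\Gamma,
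\]
such that on $B_{1/\Gamma}(x)$ the law $\nu$ coincides with the image of $\varrho(v)\,\dd v$ under $v\mapsto x+v+\psi(v)$.
\end{definition}

These are the positive $C^\beta$ densities on compact $C^{\beta+1}$ manifolds without boundary.

\begin{theorem}\label{thm:oracle}
Let $\mu$ be any law on $\ball$. Let $\nu\in\cP(d,\beta,\Gamma)$, define $s$ and $h$ by \eqref{eq:h}, and suppose that $\beta+1<s$. Then for all $T\ge1$,
\[
 \E\,W_1(\mu_T,\mu)\le C(\log N)^{5/2}\Big(W_2(\mu,\nu)+h^{\beta+1}+\frac{h}{\sqrt{Nh^d}}\Big),
\]
where $C$ depends only on $D,d,k,\beta,\Gamma$.
\end{theorem}

The left-hand side does not involve $\nu$, so the bound can be minimised over manifolds, dimensions and degrees of smoothness. This gives a quantitative form of geometric bias. The first term measures how well the manifold fits the data, the second how much of it remains unresolved at time $T$, and the third the cost of estimating what has been resolved. A manifold of lower dimension is resolved more finely at the same training time.

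\begin{corollary}\label{cor:minimax}
If $\beta<k+(d-3)/2$ and $T\asymp N^{2s/(2\beta+d)}$, then
\[
 \sup_{\mu\in\cP(d,\beta,\Gamma)}\E\,W_1(\mu_T,\mu)\le C(\log N)^{5/2}\,N^{-\frac{\beta+1}{2\beta+d}} .
\]
\end{corollary}

This is Theorem~\ref{thm:oracle} with $\nu=\mu$ and $h\asymp N^{-1/(2\beta+d)}$. For $d<D$ and large $\Gamma$, every estimator has worst-case risk at least $cN^{-(\beta+1)/(2\beta+d)}$ (\citealp{tang2023}; see also \citealp{nilesweed2022,divol2022}), so the exponent is optimal. For the ReLU the corollary covers all $\beta<(d-1)/2$. As $\beta$ approaches this value, the exponent approaches $(d+1)/(4d-2)>1/4$. On the sphere of Proposition~\ref{prop:barrier}, the ReLU network thus beats every centred probability kernel once $d\ge7$. The optimal stopping time is smaller than $T_*$ by a power of $N$.

\section{Discussion}

\subsection{Related work}

Smoothed empirical scores are studied by \citet{scarvelis2025}, \citet{chen2025}, \citet{gabriel2025} and \citet{farghly2025}. \citet{gabriel2025} motivate them by noting that lazy training applies an equivalent kernel to the empirical score, which is the observation behind \eqref{eq:smoother}.

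Minimax rates for diffusion models were obtained by \citet{oko2023}, and intrinsic rates on manifolds by \citet{tang2024}, \citet{azangulov2024}, \citet{fu2026} and \citet{bonis2026}. \citet{chakraborty2026} treat general low-dimensional distributions, and \citet{shen2026} show that coarse scores can already capture the support. These results concern risk minimisers over suitably constrained classes, or scores of assumed accuracy. Theorem~\ref{thm:oracle} concerns the iterates of SGD, and it allows the manifold model to be wrong. \citet{li2023} and \citet{han2024} give generalisation bounds for early-stopped score networks, and \citet{huang2026} analyse a two-stage procedure on manifolds.

Closest to Theorem~\ref{thm:transition} is work on the onset of memorisation. \citet{bonnaire2025} and \citet{favero2025} find that it grows about linearly with $N$, and the former derive this for random features in a high-dimensional limit. \citet{latourelle2026} obtain exact risk trajectories in a lazy high-dimensional regime, \citet{farghly2026} study early stopping at a fixed noise level, and \citet{wu2026} prove a transition for a softmax network on Gaussian data. We work at fixed $D$ with general data. To our knowledge, matching bounds on the memorisation time in terms of the intrinsic dimension are new. When $d$ is large, $N^{1+1/d}$ is close to the linear law reported in these works.

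Several of our tools are standard. We use the linearisation of wide networks \citep{jacot2018,du2019,nitanda2021}, the Sobolev description of their kernels \citep{bach2023}, and the comparison of empirical with population gradient descent \citep{yao2007}. We also use Whitney's extension construction \citep{stein1970}, clipped predictors \citep{steinwart2008} and a PAC-Bayes inequality \citep{catoni2007}. The dyadic conversion of score error into Wasserstein error follows \citet{oko2023}.

\subsection{Limitations and further investigations}

Assumption~\ref{ass:lazy} places training in the lazy regime, so features are not learned. The polynomial rates in \eqref{eq:after} and Theorem~\ref{thm:oracle}, and the time $T_*$, do not depend on $D$. The constants do, and so do the power of the logarithm and the exponent $c$ in Theorem~\ref{thm:transition}. The sampler is clipped and runs in continuous time. The value of $T_*$ is proved for clean-data prediction with log-uniform noise levels, and other weightings may change it. The optimal stopping time depends on $d$ and $\beta$, and we do not select it from data. Proposition~\ref{prop:barrier} does not cover signed or non-centred kernels. Finally, the paper is theoretical, and it would be useful to test whether the correction $N^{1/d}$ to the linear law is visible in practical architectures.

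\subsection{Conclusion}

For a wide two-layer network, training smooths the empirical score at a scale set by the training time and the intrinsic dimension. While this scale exceeds the spacing of the data, the model is reproducible, and on smooth manifolds it passes through a nearly minimax estimate. Once the scale falls below the spacing, the model copies its training set.

\appendix

\section{Notation and omitted details}\label{app:notation}

Constants $C,c>0$ depend only on $D,d,k,\Gamma,\beta$ and may change between occurrences. We write $\ell=\log N$, and $a\lesssim b$ means $a\le C\ell^Cb$. The distances in our upper bounds are at most $2$, so we may assume that $N$ is large. We write $\bar x=(x,0)\in\R^{D+1}$, and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_D)$. For an interval $I$, let $\|F\|_{\nu,I}=\|F\one_{\sigma\in I}\|_\nu$. The indices $-$ and $+$, on norms and on losses, mean restriction to $\sigma\le h$ and to $\sigma>h$.

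A set is \emph{$d$-coverable} if, for each $r\le1$, it can be covered by $Cr^{-d}$ balls of radius $r$. The support of an Ahlfors regular law is $d$-coverable, by a packing argument. Every $\nu\in\cP(d,\beta,\Gamma)$ is Ahlfors regular, because its charts are bi-Lipschitz and their densities are bounded above and below.

\subsection{The function space of the network}

Let $\bar s=k+D/2$, and let $H^{\bar s}$ be the Sobolev space on $\R^{D+1}$. Results like parts (a) and (b) below are well known \citep{bach2023}. We include a proof for our initialisation.

\begin{lemma}\label{lem:rkhs}
\textup{(a)} If $F\in H^{\bar s}$, then $\|F\circ\Phi\|_{\cH_0}\le C\|F\|_{H^{\bar s}}$.

\textup{(b)} Every element of $\cH_0$ equals $F\circ\Phi$ for some $F$ with $\|F\|_{H^{\bar s}}\le C\|F\circ\Phi\|_{\cH_0}$.

\textup{(c)} For each $x\in\ball$ there is a subspace $V_x\subset\cH_0$ of dimension at most $C$ such that $\dist(K(\cdot,w),V_x)^2\le C|w-\bar x|^{2k-1}$ for all $w$.
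\end{lemma}

\begin{proof}
Let $\Psi_u(v)=(\phi(v\cdot\bar u),\phi'(v\cdot\bar u)\bar u)$, where $|u|\le1$. The elements of $\cH_0$ are the functions $\langle a,\Psi_u\rangle_{L^2(\dd v)}$, and the norm is the least possible $\|a\|_{L^2}$.

(a) Fourier inversion in polar coordinates gives $F(u)=\int_{S^D}G_\omega(\omega\cdot u)\,\dd\omega$ with $\hat G_\omega(\xi)=c|\xi|^D\hat F(\xi\omega)$. By Plancherel's theorem, $\int\|G_\omega\|^2_{H^k(\R)}\dd\omega\le C\|F\|^2_{H^{\bar s}}$. Multiply $G_\omega$ by a cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Taylor's formula then gives
\[
 G_\omega(t)=\frac1{k!}\int_{-2}^2G_\omega^{(k)}(-b)\,\phi'(t+b)\,\dd b .
\]
Since $\phi'$ is homogeneous, we can spread this representation over the weights $v=\rho(\omega,b)$ with $\rho\in[1/4,1/2]$. These lie in the cube, and the Jacobian $\rho^{D+1}$ is bounded above and below. The last coordinate of $\Psi_u$ is $\phi'(v\cdot\bar u)$, which proves (a).

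(b) The function $\langle a,\Psi_u\rangle$ is a sum of boundedly many terms $\int a'(v)(v\cdot\bar u)_+^j\,\dd v$ with $j\in\{k-1,k\}$, each multiplied by a coordinate of $\bar u$. Here $\|a'\|_{L^2}\le C\|a\|_{L^2}$ and $t_+^0=\one_{t>0}$. Such a term equals $\int G_\omega(\omega\cdot u)\,\dd\omega$, where
\[
 G_\omega(t)=\iint a'(\rho\omega,b)(\rho t+b)_+^j\rho^D\,\dd\rho\,\dd b,\qquad
 G_\omega^{(j+1)}(t)=j!\int a'(\rho\omega,-\rho t)\rho^{j+1+D}\,\dd\rho .
\]
After the same cutoff, Cauchy--Schwarz gives $\int\|G_\omega\|^2_{H^k}\dd\omega\le C\|a\|^2_{L^2}$. The resulting function on $\R^{D+1}$ has Fourier transform $c\xi^{-D}(\hat G_\omega(\xi)+\hat G_{-\omega}(-\xi))$ at $\xi\omega$, for $\xi>0$. The part with $\xi\ge1$ has $H^{\bar s}$ norm at most $C\|a\|_{L^2}$. The part with $\xi<1$ has an integrable Fourier transform, so each of its derivatives is bounded by $C\|a\|_{L^2}$. Multiplying by the coordinate of $\bar u$ and by a cutoff equal to one on the unit ball proves (b).

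(c) Let $u_0=\Phi(\bar x)$ and $\Psi^0_u(v)=\one_{v\cdot\bar u_0>0}\,((v\cdot\bar u)^k,k(v\cdot\bar u)^{k-1}\bar u)$. This is a polynomial of degree $k$ in $u$, so it stays in a subspace of bounded dimension. It differs from $\Psi_u(v)$ only if $v\cdot\bar u$ and $v\cdot\bar u_0$ have different signs. That event has probability at most $C|u-u_0|$, and on it the difference is at most $C|u-u_0|^{k-1}$. To conclude, note that $\Phi$ is Lipschitz on $\{\sigma\ge0\}$ and that $a\mapsto\langle a,\Psi_\cdot\rangle$ is a contraction into $\cH_0$ taking $\Psi_u$ to $K(\cdot,w)$.
\end{proof}

The map $\Phi$ is the composition of
\begin{equation}\label{eq:coords}
 (y,\sigma)\mapsto(\xi,t)=\frac{(y,\sigma)}{1+\sigma}\qquad\text{and}\qquad(\xi,t)\mapsto\frac{(\xi,t)}{\sqrt{1+|\xi|^2}} .
\end{equation}
It is therefore a diffeomorphism on $\{|w|\le L,\ \sigma\ge-1/2\}$, where its derivatives and those of its inverse are at most $CL^C$, for $L\ge1$. After a cutoff, the $H^{\bar s}$ norms in the variables $w$ and $u$ thus differ by a factor of at most $CL^C$. This follows from the chain rule for integer orders, and by interpolation in between. In particular, let $F$ be smooth on $\R^{D+1}$ and supported on a subset of $\{|w|\le L\}$ of volume $V$. For $r\le1$,
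\begin{equation}\label{eq:bump}
 |\partial^jF|\le Ar^{-|j|}\ \text{ for all }|j|\le\lceil\bar s\rceil\quad\Longrightarrow\quad\|F\|_\cH\le CL^CA\,V^{1/2}r^{-\bar s}.
\end{equation}
Since $K$ is bounded, we also have $\sup|F|\le C\|F\|_\cH$ for every $F\in\cH$.

The flow \eqref{eq:flow} is the gradient flow of the convex functional $\cL_\nu/2$ on $\cH$. So $\cL_\nu(g_t^\nu)$ is non-increasing, and $\partial_t\|g^\nu_t-G\|_\cH^2\le\cL_\nu(G)-\cL_\nu(g^\nu_t)$ for every $G\in\cH$. Integrating gives the usual basic inequality
\begin{equation}\label{eq:basic}
 \cL_\nu(g^\nu_t)+t^{-1}\|g^\nu_t-G\|_\cH^2\le\cL_\nu(G)+t^{-1}\|G\|_\cH^2 .
\end{equation}

\subsection{Divergences along the noising process}

For laws $\nu,\nu'$ on $\ball$, the relative de Bruijn identity \citep[see][]{verdu2010} states that
\[
 \partial_\sigma\KL(p^\nu_\sigma\|p^{\nu'}_\sigma)=-\sigma^{-3}\int|m^\nu-m^{\nu'}|^2\,p^\nu_\sigma\,\dd y .
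\]
Together with the joint convexity of $\KL$, it gives
\begin{equation}\label{eq:debruijn}
 \int_r^{2r}\!\!\int|m^\nu-m^{\nu'}|^2p^\nu_\sigma\,\dd y\,\frac{\dd\sigma}\sigma\le4r^2\KL(p^\nu_r\|p^{\nu'}_r)\le2W_2(\nu,\nu')^2 .
\end{equation}
Averaging over dyadic intervals yields
\begin{equation}\label{eq:w2}
 \|m^\nu-m^{\nu'}\|_\nu\le CW_2(\nu,\nu').
\end{equation}

\begin{lemma}\label{lem:kl}
Let $\mu,\nu$ be laws on $\ball$, and let $\supp\nu$ be $d$-coverable with $d\ge2$. For $h\le1$ and $r\ge h$,
\[
 r^2\,\E\KL(p^\hmu_r\|p^\mu_r)\le W_2(\mu,\nu)^2+Ch^{2-d}/N .
\]
\end{lemma}

\begin{proof}
Couple each $x_i$ optimally with a point $x_i'\sim\nu$, independently over $i$, and let $\hat\nu$ be the empirical measure of the $x_i'$. Since $p^\mu_r=\E p^\hmu_r$, we have $\E\KL(p^\hmu_r\|p^\mu_r)\le\E\KL(p^\hmu_r\|p^\nu_r)$. The Donsker--Varadhan inequality, applied to the function $\log(p^{\hat\nu}_r/p^\nu_r)$, gives
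\[
 \KL(p^\hmu_r\|p^\nu_r)\le2\KL(p^\hmu_r\|p^{\hat\nu}_r)+\chi^2(p^{\hat\nu}_r\|p^\nu_r).
\]
By convexity, the first term has mean at most $W_2(\mu,\nu)^2/r^2$. The second has mean $N^{-1}\int\chi^2(\varphi_r(\cdot-x)\|p^\nu_r)\,\nu(\dd x)$. For $r\le1$ this integral is at most $\int\sup_{x\in\supp\nu}\varphi_r(y-x)\,\dd y\le Cr^{-d}$. For $r\ge1$, convexity of $\chi^2$ in its second argument bounds it by $e^{4/r^2}-1\le Cr^{-2}$.
\end{proof}

\subsection{The sampler}

Let $\tilde X$ be the projection of $X\sim\nu$ onto $B_{R\sigma}(X+\sigma Z)$. Gaussian concentration gives
\begin{equation}\label{eq:cliplabel}
 \E|\tilde X-X|^2\le N^2\,\E(|Z|-R)_+^2\le CN^{-2}.
\end{equation}
The point $\E[\tilde X\mid W]$ lies in that ball, so $\|\tilde m^\nu-m^\nu\|_\nu\le C/N$. Projections are contractions, and so for every $F$ and every interval $I$,
\begin{equation}\label{eq:clip}
 \|\tilde F-m^\nu\|_{\nu,I}\le\|F-m^\nu\|_{\nu,I}+C/N .
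\end{equation}
Below level $a$, the clipped drift moves the sampler by at most $2Ra$ in total. Hence
\begin{equation}\label{eq:move}
 \sup_{\sigma\le a}|Y_\sigma-Y_a|\le2Ra+\sup_{\tau\le a^2}|\mathsf B'_\tau|,
\end{equation}
where $\mathsf B'$ is the driving Brownian motion restarted at level $a$. Also $\TV(\mathcal N(0,N^2I_D),p^\nu_N)\le1/N$ for every $\nu$. Finally, let $P_1,P_2$ be the path laws of \eqref{eq:sde} between levels $a>b$, with the same initial law and with $F_1,F_2$ either clipped or bounded. Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
 \KL(P_1\|P_2)=\int_b^a\E_{P_1}|(F_1-F_2)(Y_\sigma,\sigma)|^2\,\sigma^{-3}\,\dd\sigma .
\end{equation}

To bound $W_1$ between laws on $\ball$, it suffices to test against $1$-Lipschitz functions $\psi$ with $|\psi|\le1$ that factor through the projection onto $\ball$. Given such a $\psi$ and given $F$, let $U_\sigma(y)=\E[\psi(Y_{1/N})\mid Y_\sigma=y]$ for the clipped sampler. By \eqref{eq:move}, $|U_\sigma-\psi|\le CR\sigma$.

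\begin{lemma}\label{lem:sampler}
For every law $\nu$ on $\ball$ and $1/N\le b\le a\le N$,
\[
 \Big|\int U_a\,p^\nu_a-\int U_b\,p^\nu_b\Big|\le CR\ell\,\|\tilde F-m^\nu\|_{\nu,[b,a]} .
\]
Consequently, $W_1(\Q(F),\nu)\le CR\ell\,(\|F-m^\nu\|_\nu+1/N)$.
\end{lemma}

\begin{proof}
First let $a\le2b$. Let $P_1,P_2$ be the path laws for $m^\nu$ and $\tilde F$, both started from $p^\nu_a$. The left-hand side equals $|\E_{P_1}G-\E_{P_2}G|$ with $G=U_b(Y_b)-\psi(Y_a)$. We have $|G|\le CRb+|Y_b-Y_a|$, so $G$ has second moment at most $CR^2a^2$ under both laws. Write $\dd P_1-\dd P_2=(\sqrt{\dd P_1}-\sqrt{\dd P_2})(\sqrt{\dd P_1}+\sqrt{\dd P_2})$ and apply Cauchy--Schwarz. The squared Hellinger distance is at most $\KL$, so the difference is at most $CRa\KL(P_1\|P_2)^{1/2}$. By \eqref{eq:girsanov}, this is at most $CR\sqrt\ell\,\|\tilde F-m^\nu\|_{\nu,[b,a]}$.

In general, split $[b,a]$ into at most $C\ell$ such intervals and use Cauchy--Schwarz again. For the last claim take $[b,a]=[1/N,N]$, use \eqref{eq:clip}, and add the errors $C/N$ at the two ends.
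\end{proof}

\section{Lemmata}

The bound \eqref{eq:basic} is useful once we have a function of small norm that approximates the denoiser at all noise levels simultaneously. We construct it in two steps, and then prove the maximal inequality.

\subsection{Regularity of the denoiser}

The denoiser is regular jointly in $(y,\sigma)$ at the set $\supp\nu\times\{0\}$, in the following sense.

\begin{definition}
A law $\nu$ on $\ball$ has \emph{jets of order $\alpha\ge1$ with constant $A\ge1$} if its support $E$ is $d$-coverable and the following holds. For each $x\in E$ there is a polynomial $P_x:\R^{D+1}\to\R^D$ of degree less than $\alpha$, with coefficients bounded by $A$ and $P_x(\bar x)=x$, such that
\begin{equation}\label{eq:jets}
 |m^\nu(w)-x|\le A\sigma(1+|z|),\qquad|\partial^j(m^\nu-P_x)(w)|\le A\sigma^{\alpha-|j|}(1+|z|)^C
\end{equation}
for all $w=(x+\sigma z,\sigma)$ with $0<\sigma\le2$ and all $|j|\le\lceil\bar s\rceil$.
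\end{definition}

\begin{lemma}\label{lem:crude}
Let $x\in\supp\nu$ and $\Lambda\ge1$. Suppose that $\nu(B_{Lr}(x))\le e^{\Lambda^2}L^d\nu(B_r(x))$ for all $r>0$ and $L\ge1$. Then for $|j|\le\lceil\bar s\rceil$,
\[
 |\partial^j(m^\nu-x)(x+\sigma z,\sigma)|\le C\sigma^{1-|j|}(\Lambda+|z|)^{2|j|+1}.
\]
\end{lemma}

\begin{proof}
Write $w=(x+rz,r\lambda)$, to be evaluated at $\lambda=1$, and let $\zeta=(X-x)/r$. Then $(m^\nu-x)/r$ is the mean of $\zeta$ under $\nu$ tilted by $\exp(-|z-\zeta|^2/2\lambda^2)$. The normalising constant is at least $e^{-(1+|z|)^2/2}\nu(B_r(x))$. For $L\ge4(\Lambda+|z|)$, the tilted probability of $\{L\le|\zeta|<2L\}$ is therefore at most
\[
 (2L)^d\exp\big(\Lambda^2+(1+|z|)^2/2-(L-|z|)^2/2\big)\le(2L)^de^{-3L^2/16}.
\]
So the $p$-th tilted moment of $|\zeta|$ is at most $C_p(\Lambda+|z|)^p$. A derivative of order $|j|$ in $(z,\lambda)$ is a polynomial in $z$ and in the tilted moments, of total degree at most $2|j|+1$.
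\end{proof}

\begin{lemma}\label{lem:jets}
Every $\nu\in\cP(d,\beta,\Gamma)$ has jets of order $\alpha=\beta+1$ with constant $C$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:crude} applies with $\Lambda=C$ and gives the first bound in \eqref{eq:jets}. For the second, translate so that $x=0$.

\emph{Step 1: a smooth local model.} Let $\psi_0$ and $\varrho_0$ be the Taylor polynomials of $\psi$ and $\varrho$ at $0$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$. Then $|\psi-\psi_0|\le C|v|^\alpha$ and $|\varrho-\varrho_0|\le C|v|^\beta$. Set $H(v,y)=|y-v-\psi_0(v)|^2/2$. Choose a constant $r_1$ so small that $\varrho_0\ge1/(2\Gamma)$ and $\nabla_v^2H\succeq I/2$ whenever $|v|\le2r_1$ and $|y|\le r_1/4$. Let $\chi\ge0$ be a smooth cutoff that equals one for $|v|\le r_1$ and is supported in $|v|<2r_1$. Let $\nu_0$ be the image of $\chi\varrho_0\,\dd v$ under $v\mapsto v+\psi_0(v)$, and let $m_0$ be its denoiser.

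For $|y|\le r_1/4$, the minimiser $v_*(y)$ of $H(\cdot,y)$ on $|v|\le2r_1$ satisfies $|v_*|\le2|y|$, by comparison with $v=0$. It is thus interior, and smooth in $y$ by the implicit function theorem. Substituting $v=v_*+\sigma\omega$ gives
\[
 m_0(y,\sigma)=\frac{\int(v+\psi_0(v))\,e^{-Q}(\chi\varrho_0)(v)\,\dd\omega}{\int e^{-Q}(\chi\varrho_0)(v)\,\dd\omega},\qquad
 Q=\int_0^1(1-t)\nabla_v^2H(v_*+t\sigma\omega,y)[\omega,\omega]\,\dd t .
\]
On the support of the integrands, $|\omega|^2/4\le Q\le C|\omega|^2$. Each derivative of the integrands in $(y,\sigma)$ is at most $C(1+|\omega|)^Ce^{-|\omega|^2/4}$, and the denominator is at least $c$. So $m_0$ has bounded derivatives of every order on $\{|y|\le r_1/4,\ 0\le\sigma\le1\}$, and $m_0(0,0)=0$. Let $P_x$ be its Taylor polynomial at the origin of degree $\lceil\alpha\rceil-1$. By Taylor's theorem, $m_0-P_x$ satisfies the second bound in \eqref{eq:jets} on this set.

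\emph{Step 2: comparison with the model.} Let $b=\min(\beta,1)$ and $\eta=b/6$. Let $r$ be below a small constant $r_2$, and let $|z|\le r^{-\eta}$. Define
\[
 q(z,\lambda)=r^{-d}\int\exp\big(-|z-x'/r|^2/2\lambda^2\big)\,\nu(\dd x'),
\]
and define $q_0$ in the same way from $\nu_0$. Then $m^\nu(rz,r\lambda)=r(z+\lambda^2\nabla_z\log q)$, and likewise for $m_0$. At $\lambda=1$, each derivative of the integrand is the same Gaussian times a polynomial in $z-x'/r$.

Consider first the chart points $v=r\omega$ with $|\omega|\le r^{-2\eta}$. For the two measures, $x'/r$ equals $\zeta=\omega+\psi(r\omega)/r$ and $\zeta_0=\omega+\psi_0(r\omega)/r$. Both lie within $Cr^b|\omega|^{1+b}\le Cr^{b-4\eta}$ of $\omega$. So on the segment between them, the squared distance to $z$ is $|z-\omega|^2+O(1)$. Moreover $|\zeta-\zeta_0|\le Cr^\beta|\omega|^\alpha$, and the two densities differ by at most $Cr^\beta|\omega|^\beta$.

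All the remaining mass of either measure has $|x'/r|\ge r^{-2\eta}$. Its contribution to each derivative is at most $Cr^{-d}\exp(-r^{-4\eta}/16)\le Cr^\beta e^{-|z|^2/2}$. Let $z_\perp$ be the component of $z$ in $T_x^\perp$ and let $e_z=e^{-|z_\perp|^2/2}$. Integrating over $\omega$, we obtain at $\lambda=1$
\[
 q,q_0\ge ce_z,\qquad|\partial^jq|+|\partial^jq_0|\le C(1+|z|)^Ce_z,\qquad|\partial^j(q-q_0)|\le Cr^\beta(1+|z|)^Ce_z .
\]
Each derivative of $\log q-\log q_0$ is therefore at most $Cr^\beta(1+|z|)^C$. Undoing the scaling gives $|\partial^j(m^\nu-m_0)|\le C\sigma^{\alpha-|j|}(1+|z|)^C$ at $\sigma=r$. With Step 1, this proves \eqref{eq:jets} when $\sigma\le r_2$ and $|z|\le\sigma^{-\eta}$.

\emph{Step 3: the remaining region.} If $|z|>\sigma^{-\eta}$ or $r_2<\sigma\le2$, then $1\le C\sigma^\beta(1+|z|)^{\beta/\eta}$. Both $\partial^j(m^\nu-x)$ and $\partial^j(P_x-x)$ are at most $C\sigma^{1-|j|}(1+|z|)^C$, the former by Lemma~\ref{lem:crude}. Multiplying these bounds completes the proof.
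\end{proof}

\subsection{Approximation at all noise levels}

In this subsection $h\in(0,1]$ is arbitrary.

\begin{proposition}\label{prop:approx}
Let $\nu$ have jets of order $\alpha<s$ with constant $A$. There is $G\in\cH$ such that, for every law $\nu'$ on $\ball$,
\[
 \|G\|_\cH\le CAh^{\alpha-s},\qquad\|G-m^{\nu'}\|_{\nu'}\le CA\big(h^\alpha+W_2(\nu,\nu')\big).
\]
\end{proposition}

\begin{proof}
Write $m=m^\nu$, $E=\supp\nu$ and $r_i=2^{-i}$. We may assume that $h=r_J$. Let $\rho(w)=\dist(w,E\times\{0\})$ and, for $\sigma>0$, let $q(w)=\rho(w)/\sigma\ge1$.

Suppose that $x,x'\in E$, $r\le1$ and $|x-x'|\le8r$. Apply \eqref{eq:jets} for both points at $w=(x,r)$, and expand the polynomial $P_x-P_{x'}$ about this point. This gives
\begin{equation}\label{eq:compat}
 |\partial^j(P_x-P_{x'})|\le CAr^{\alpha-|j|}\quad\text{on }B_{8r}(\bar x).
\end{equation}

\emph{Step 1: gluing the jets.} For $0\le i\le J$, let $E_i$ be a maximal $r_i/4$-separated subset of $E$. It has at most $Cr_i^{-d}$ points. Take a smooth partition of unity $(\chi_{i,a})_{a\in E_i}$ on $\{\rho\le r_i\}$, with $\chi_{i,a}\ge0$ supported in $B_{2r_i}(\bar a)$ and $|\partial^j\chi_{i,a}|\le Cr_i^{-|j|}$. The sum $\chi_i=\sum_a\chi_{i,a}$ is at most one everywhere and equals one on $\{\rho\le r_i\}$. The supports have bounded overlap, and $\chi_{i-1}=1$ on the support of $\chi_i$. Define
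\[
 F_i=\sum_a\chi_{i,a}P_a,\qquad G_1=F_0+\sum_{i=1}^J(F_i-\chi_iF_{i-1}).
\]
We have $F_i-\chi_iF_{i-1}=\sum_{a,a'}\chi_{i,a}\chi_{i-1,a'}(P_a-P_{a'})$. By \eqref{eq:compat}, its derivatives are at most $CAr_i^{\alpha-|j|}$, and its support has volume at most $Cr_i^{D+1-d}$. Since $\bar s-(D+1-d)/2=s$, the bound \eqref{eq:bump} gives
\[
 \|G_1\|_\cH\le CA\sum_{i\le J}r_i^{\alpha-s}\le CAh^{\alpha-s}.
\]

\emph{Step 2: the error of $G_1$.} With $\chi_{J+1}:=0$, we can also write $G_1=\sum_{i,a}(1-\chi_{i+1})\chi_{i,a}P_a$. The weights are non-negative and sum to $\chi_0$. Suppose that $\rho(w)<1$, so that they sum to one near $w$. Let $r=\max(\rho(w),h)$ and let $x\in E$ be nearest to $y$. The weights whose support contains $w$ have $r/2\le r_i\le2r$ and $|w-\bar a|\le4r$. So \eqref{eq:compat} gives $|G_1-P_x|(w)\le CAr^\alpha$. We claim that
\begin{align}
 |G_1-m|&\le CA(h^\alpha+\rho)&&\text{for all }\sigma>0,\label{eq:e1}\\
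 |G_1-m|&\le CAh^\alpha q^C&&\text{for }\sigma\le h,\label{eq:e2}\\
 |\partial^j(G_1-m)|&\le CA\sigma^{\alpha-|j|}q^C&&\text{for }h/2\le\sigma\le2.\label{eq:e3}
\end{align}
For \eqref{eq:e1}, use $|P_x(w)-x|+|m(w)-x|\le CA\rho$. For \eqref{eq:e2}, use \eqref{eq:jets} and $r\le hq$. For \eqref{eq:e3}, apply the Leibniz rule to $\sum(1-\chi_{i+1})\chi_{i,a}(P_a-m)$, using \eqref{eq:jets}, $r_i\ge\sigma/2$ and $|y-a|\le8q\sigma$.

The three bounds also hold where $\rho\ge1$. There $|m|\le1$, the function $G_1=F_0$ has derivatives at most $CA$, and $1/\sigma\le q$. For $\sigma\le2$, the derivatives of $m$ are then at most $CAq^C$ by \eqref{eq:jets}, and the powers of $\sigma$ can be absorbed into $q^C$.

\emph{Step 3: correcting the levels above $h$.} Take smooth functions $\zeta_{-1},\dots,\zeta_J\ge0$ of $\sigma$ whose sum is at most one and equals one on $[h,\infty)$. For $i\ge0$, let $\zeta_i$ be supported in $[r_i/2,2r_i]$, with $j$-th derivative at most $Cr_i^{-j}$. Let $\zeta_{-1}$ be supported in $[1,\infty)$. For a small $\eta>0$, put $L_i=(r_i/h)^\eta$.

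For $i\ge0$, let $\Xi_i(y)\in[0,1]$ equal one where $\dist(y,E)\le L_ir_i$ and vanish where $\dist(y,E)\ge2L_ir_i$, with $|\partial^j\Xi_i|\le Cr_i^{-|j|}$. Let $\Xi_{-1}$ be a cutoff in the variable $\xi$ of \eqref{eq:coords} that equals one for $|\xi|\le L_0$ and vanishes for $|\xi|\ge2L_0$. Define
\[
 G=G_1+\Theta\,(m-G_1),\qquad\Theta=\sum_{i=-1}^J\zeta_i\Xi_i\in[0,1].
\]
For $i\ge0$, the support of $\zeta_i\Xi_i$ has volume at most $CL_i^Dr_i^{D+1-d}$, and $q,|w|\le CL_i$ on it. By \eqref{eq:e3} and \eqref{eq:bump}, the $i$-th term has norm at most $CAL_i^{C_1}r_i^{\alpha-s}$, where $C_1$ does not depend on $\eta$.

For $i=-1$ we use the coordinates $(\xi,t)$. In them, $m$ is the mean of $\nu$ tilted by
\[
 x\mapsto\exp\big(t^{-2}((1-t)\,\xi\cdot x-(1-t)^2|x|^2/2)\big).
\]
This is smooth for $t\in[1/2,2]$, with derivatives at most $C(1+|\xi|)^C$. Also $\zeta_{-1}=1$ and $G_1=0$ for $\sigma\ge2$. The term therefore extends smoothly past $t=1$, and we cut it off before $t=2$. By Lemma~\ref{lem:rkhs}(a), its norm is at most $CAL_0^{C_1}$, after enlarging $C_1$. With $\eta=(s-\alpha)/(2C_1)$, the norms sum to at most $CAh^{\alpha-s}$.

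\emph{Step 4: the error of $G$.} We have $G-m=(1-\Theta)(G_1-m)$. Suppose that $\sigma\ge h$ and $\Theta(w)<1$. Then $\zeta_i>0$ and $\Xi_i<1$ at $w$ for some $i$. If $i\ge0$, then $q\ge c(\sigma/h)^\eta$, so $\sigma^\alpha\le Ch^\alpha q^{\alpha/\eta}$ and we use \eqref{eq:e3}. If $i=-1$, then $q\ge h^{-\eta}$, so $1\le h^\alpha q^{\alpha/\eta}$ and we use $|G_1-m|\le CA$. Together with \eqref{eq:e1} and \eqref{eq:e2}, this shows that everywhere
\[
 |G-m|\le CA\min\{h^\alpha q^C,\ h^\alpha+\rho\}.
\]
Now let $X\sim\nu'$ and $w=(X+\sigma Z,\sigma)$. If $\dist(X,E)\le\sigma$, then $q\le2+|Z|$. Otherwise $\rho\le(2+|Z|)\dist(X,E)$. Since $\E\dist(X,E)^2\le W_2(\nu,\nu')^2$, we get $\|G-m\|_{\nu'}\le CA(h^\alpha+W_2(\nu,\nu'))$. The claim follows from \eqref{eq:w2}.
\end{proof}

\begin{corollary}\label{cor:fit}
If $\nu$ is a law on $\ball$ with $d$-coverable support and $d>2$, then for all $t>0$,
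\[
 \|g^\nu_t-m^\nu\|_\nu\le C\log^C(2+t)\;t^{-1/(2s)} .
\]
\end{corollary}

\begin{proof}
The left-hand side is at most one, so let $t\ge1$ and $r=t^{-1/(2s)}$. Move the mass of $\nu$ to the nearest points of an $r$-net of its support with at most $Cr^{-d}$ points. Then mix in the uniform law on the net with weight $r^2/2$. The resulting law is within $2r$ of $\nu$ in $W_2$, and its atoms have mass at least $cr^{d+2}$. Lemma~\ref{lem:crude} applies to it with $\Lambda^2=C\log(2+t)$. So it has jets of order $1$, with $P_x\equiv x$ and $A=C\log^C(2+t)$. Apply Proposition~\ref{prop:approx} at scale $r$, and then \eqref{eq:basic} and \eqref{eq:loss}.
\end{proof}

\subsection{A maximal inequality}

From now on $h=T^{-1/(2s)}$. For $F\in\cH$ and $L\ge1$, define
\[
 F_L^*(x)=\sup\{|F(y,\sigma)|:|y-x|\le Lh,\ 0<\sigma\le Lh\}.
\]
The next lemma controls $F$ near the data even at points that the noising process rarely visits.

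\begin{lemma}\label{lem:maximal}
Under Assumption~\ref{ass:ahlfors}, if $h\ge1/N$, then
\[
 \int F_L^*(x)^2\,\mu(\dd x)\le CL^C\big(\ell\,\|F\|^2_{\mu,+}+T^{-1}\|F\|_\cH^2\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rkhs}(b) and a cutoff, $F$ agrees on $\{|y|\le2L,\ 0<\sigma\le2L\}$ with a function $F_1$ of $w$ satisfying $\|F_1\|_{H^{\bar s}}\le CL^C\|F\|_\cH$. Let $O_x=B_{3Lh}(\bar x)$, and let $[F_1]_x$ be the Sobolev--Slobodeckij seminorm of order $\bar s$ on $O_x$. We use the Bramble--Hilbert lemma \citep{dupont1980}: on a unit ball, the $H^{\bar s}$ distance from a function to the polynomials of degree less than $\bar s$ is at most a constant times its seminorm. Since $2\bar s-(D+1)=2k-1>0$, Sobolev embedding and scaling give such a polynomial $P$ with
\[
 \sup_{O_x}|F_1-P|^2\le C(Lh)^{2k-1}[F_1]_x^2 .
\]
Let $A_x=B_h(x)\times[h,2h]\subset O_x$. As $P$ has bounded degree, $\sup_{O_x}|P|^2$ is at most $CL^C$ times the average of $|P|^2$ over $A_x$. Hence
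\[
 F_L^*(x)^2\le CL^C\Big(\frac1{|A_x|}\int_{A_x}|F|^2+h^{2k-1}[F_1]_x^2\Big).
\]
Now integrate over $x$. On $A_x$ we have $\varphi_\sigma(y-x)\ge ch^{-D}$, so the first term contributes at most $C\ell\|F\|^2_{\mu,+}$. For every $w$ we have $\mu\{x:w\in O_x\}\le C(Lh)^d$, so Fubini's theorem gives $\int[F_1]_x^2\,\mu(\dd x)\le C(Lh)^d\|F_1\|^2_{H^{\bar s}}$. Finally, $h^{2k-1+d}=1/T$.
\end{proof}

\section{Proofs for the main results}

By Proposition~\ref{prop:width}, which is proved in Appendix~\ref{app:width}, we may replace $\mu_T$ by $\Q(g^\hmu_T)$ at a cost of $C/N$.

\subsection{Stability of training}

Define $\|F\|_T^2=\|F\|_\mu^2+T^{-1}\|F\|_\cH^2$ and $\Delta_t=g^\hmu_t-g^\mu_t$.

\begin{proposition}\label{prop:stability}
Under Assumption~\ref{ass:ahlfors}, let $h\ge\ell^2\delta$ and let $N$ be large. There is an event $\Omega$, determined by $S$ and of probability at least $1-1/N$, such that
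\[
 \E\big[\one_\Omega\|\Delta_T\|_T\big]\lesssim h^{1-d/2}N^{-1/2}=\delta\,(h/\delta)^{1-d/2}.
\]
\end{proposition}

\begin{proof}
Since $T\le T_*$, we can choose $R_1=C\sqrt\ell$ with $\prob(|Z|>R_1)\le1/T$. The event $\{|Z|>R_1\}$ then contributes at most $CT^{-1}\|F\|_\cH^2$ to any average of $|F|^2$ below. We will use that
\begin{equation}\label{eq:gauss}
 \varphi_\sigma(y-x)\le e^{3/2}\varphi_\sigma(y-x')\qquad\text{if }|y-x|\le R_1\sigma\text{ and }|x-x'|\le\sigma/R_1 .
\end{equation}

\emph{Step 1: the empirical norm dominates.} Partition $\supp\mu$ into the Voronoi cells of a maximal $h/(2R_1)$-separated subset. Each cell has diameter at most $h/R_1$ and mass at least $c(h/R_1)^d\ge\ell^2/N$. Let $\Omega$ be the event that $\hmu(O)\ge\mu(O)/2$ for every cell $O$. By Chernoff's bound, $\prob(\Omega^c)\le Ne^{-\ell^2/8}\le1/N$.

On $\Omega$, averaging \eqref{eq:gauss} over the training points $x'$ in the cell of $x$ gives $\|F\|^2_{\mu,+}\le C\|F\|_\hmu^2+CT^{-1}\|F\|_\cH^2$. Lemma~\ref{lem:maximal} with $L=R_1$ gives $\|F\|^2_{\mu,-}\lesssim\|F\|^2_{\mu,+}+T^{-1}\|F\|_\cH^2$. Note that $\langle F,L_\nu F\rangle_\cH=\|F\|_\nu^2$. So the operators $A=L_\mu+T^{-1}$ and $\hat A=L_\hmu+T^{-1}$ on $\cH$ satisfy
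\begin{equation}\label{eq:order}
 A\preceq C\ell^C\hat A\qquad\text{on }\Omega .
\end{equation}

\emph{Step 2: the leverage of one example.} Let $\omega(\sigma)=\min\{\max(\sigma,h),1\}$. We claim that for all $x\in\supp\mu$ and $F\in\cH$,
\begin{equation}\label{eq:leverage}
 \E_{\sigma,Z}\big[\omega(\sigma)^d\,|F(x+\sigma Z,\sigma)|^2\big]\lesssim\|F\|_T^2 .
\end{equation}
For $\sigma>h$, integrate \eqref{eq:gauss} against $\mu(\dd x')$ over $B_{\omega/R_1}(x)$, which has mass at least $c(\omega/R_1)^d$. For $\sigma\le h$, note that $F^*_{R_1}(x)\le F^*_{R_1+1}(x')$ for all $x'\in B_h(x)$. Integrating over such $x'$ and using Lemma~\ref{lem:maximal} gives $h^dF^*_{R_1}(x)^2\lesssim\|F\|_T^2$.

\emph{Step 3: the fluctuation of the gradient.} For $t\le T$, define the deterministic map
\[
 b_t(x)=\E_{\sigma,Z}\big[K(\cdot,w)(g^\mu_t(w)-x)\big]\in\cH,\qquad w=(x+\sigma Z,\sigma).
\]
We have $\|A^{-1/2}b_t(x)\|_\cH=\sup\{\langle b_t(x),F\rangle_\cH:\|F\|_T\le1\}$. By Cauchy--Schwarz and \eqref{eq:leverage},
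\[
 \|A^{-1/2}b_t(x)\|_\cH^2\lesssim\E_{\sigma,Z}\big[\omega(\sigma)^{-d}|g^\mu_t(w)-x|^2\big].
\]
Integrate over $x\sim\mu$ and use the decomposition \eqref{eq:loss} at each noise level. The error of $m^\mu$ at level $\sigma$ is at most $\min(D\sigma^2,1)\le D\omega^2$, and $\omega^{2-d}\le h^{2-d}$. By Corollary~\ref{cor:fit} and the independence of the $x_i$,
\begin{equation}\label{eq:fluct}
 \E\|A^{-1/2}(\hmu-\mu)b_t\|_\cH^2\lesssim N^{-1}\big(h^{-d}\|g^\mu_t-m^\mu\|_\mu^2+h^{2-d}\big)\lesssim N^{-1}h^{-d}t^{-1/s}.
\end{equation}

\emph{Step 4: propagation.} The difference of the flows satisfies $\partial_t\Delta_t=-L_\hmu\Delta_t-(\hmu-\mu)b_t$. Therefore
\[
 \hat A^{1/2}\Delta_T=-\int_0^T\hat Ae^{-(T-t)L_\hmu}\,\hat A^{-1/2}(\hmu-\mu)b_t\,\dd t .
\]
Since $0\preceq L_\hmu\preceq C$, we have $\|\hat Ae^{-(T-t)L_\hmu}\|\le C/(1+T-t)$. By \eqref{eq:order}, on $\Omega$ we have both $\|F\|_T\lesssim\|\hat A^{1/2}F\|_\cH$ and $\|\hat A^{-1/2}F\|_\cH\lesssim\|A^{-1/2}F\|_\cH$. With \eqref{eq:fluct}, this gives
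\[
 \E[\one_\Omega\|\Delta_T\|_T]\lesssim\frac1{\sqrt{Nh^d}}\int_0^T\frac{t^{-1/(2s)}}{1+T-t}\,\dd t\lesssim\frac h{\sqrt{Nh^d}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transition}}

\begin{proof}[Proof of \eqref{eq:after}]
The set $S\subset\supp\mu$ is $d$-coverable, and the training loss does not increase. Corollary~\ref{cor:fit} with $\nu=\hmu$ and $t=\min(T,N^{2s})$ therefore gives $\|g^\hmu_T-m^\hmu\|_\hmu\lesssim h+1/N$. By Lemma~\ref{lem:sampler}, $W_1(\Q(g^\hmu_T),\hmu)\lesssim h+1/N$. Now use $\WN\le W_1/\delta$, $h/\delta=(T_*/T)^{1/(2s)}$ and $1/(N\delta)\le N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:before}]
We may assume that $h\ge\ell^2\delta$, since otherwise the right-hand side exceeds one for large $C$. Let $1\le\Lambda\le h/\delta$, and set $a=\Lambda h$ and $b=\delta/\Lambda$. As $h\le1$ and $d>2$, we have $1/N\le b\le a\le N$. We compare the samplers driven by $g^\hmu_T$ and $g^\mu_T$, conditionally on $S$.

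\emph{From level $N$ to level $a$.} Compare the sampler driven by $F$ with the exact reverse process for $\mu$. By \eqref{eq:girsanov}, \eqref{eq:clip} and Pinsker's inequality, its law at level $a$ is within
\[
 1/N+C\sqrt\ell\,a^{-1}\big(\|F-m^\mu\|_\mu+1/N\big)
\]
of $p^\mu_a$ in total variation. Corollary~\ref{cor:fit} gives $\|g^\mu_T-m^\mu\|_\mu\lesssim h$. So we may restart both samplers from $p^\mu_a$, at a cost $\lesssim(1+\|\Delta_T\|_T/h)/\Lambda$ in total variation.

\emph{From level $a$ to level $b$.} Let $Y_a=X+aZ$ with $X\sim\mu$, and run the sampler driven by $g^\mu_T$. By \eqref{eq:move}, it stays within $aM$ of $X$, where
\[
 M=2R+|Z|+a^{-1}\sup_{\tau\le a^2}|\mathsf B'_\tau| .
\]
The variable $M\ge1$ is independent of $X$, and each of its moments is $\lesssim1$. Along the whole path, $|\Delta_T(Y_\sigma,\sigma)|\le(\Delta_T)^*_{\Lambda M}(X)$. Clipping is a contraction, so by \eqref{eq:girsanov} and Lemma~\ref{lem:maximal} the divergence between the two path laws is at most
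\[
 b^{-2}\,\E\big[(\Delta_T)^*_{\Lambda M}(X)^2\bigm|S\big]\lesssim\Lambda^C\delta^{-2}\|\Delta_T\|_T^2 .
\]
The two laws at level $b$ are therefore at total variation distance $\lesssim\Lambda^C\|\Delta_T\|_T/\delta$.

\emph{Below level $b$.} By \eqref{eq:move}, each sampler moves by at most $CRb$ on average. The final projection is a contraction, so this costs $\lesssim1/\Lambda$ in $\WN$.

We add the three contributions, using $\WN\le\TV$, and take expectations with Proposition~\ref{prop:stability}:
\[
 \E\,\WN(\mu_T,\mu_T^\infty)\lesssim\Lambda^{-1}+\Lambda^C(h/\delta)^{1-d/2}+N^{-1}.
\]
Since $d>2$, the choice $\Lambda=(h/\delta)^{c}$ with a small $c$ makes each term at most $(h/\delta)^{-c}=(T/T_*)^{c/(2s)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Here $\mu$ has no regularity, so Proposition~\ref{prop:stability} is not available. We show instead that the network is close to the \emph{empirical} denoiser above level $h$, and close to the \emph{population} denoiser below it.

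\begin{proof}
If $h<1/N$, the last term of the bound exceeds one. So assume that $h\ge1/N$. Write $g=g^\hmu_T$, $m=m^\mu$, $\hat m=m^\hmu$, $\M=\supp\nu$ and
\[
 \mathcal E^2=W_2(\mu,\nu)^2+h^{2\beta+2}+h^{2-d}/N\ \ge\ 1/N .
\]

\emph{Step 1: the training loss.} Lemma~\ref{lem:jets} and Proposition~\ref{prop:approx} give a deterministic $G$ with $\|G-m\|_\mu^2+T^{-1}\|G\|_\cH^2\le C\mathcal E^2$. Subtracting $\cL^+_\hmu(\hat m)$ from both sides of \eqref{eq:basic} gives
\[
 \cL^-_\hmu(g)+\|g-\hat m\|^2_{\hmu,+}+T^{-1}\|g-G\|_\cH^2\le\cL^-_\hmu(G)+\|G-\hat m\|^2_{\hmu,+}+T^{-1}\|G\|_\cH^2 .
\]
We have $\E\cL^-_\hmu(G)=\cL^-_\mu(m)+\|G-m\|^2_{\mu,-}$ and $\E\|G-m\|^2_\hmu=\|G-m\|_\mu^2$. By \eqref{eq:debruijn} and Lemma~\ref{lem:kl}, $\E\|m-\hat m\|^2_{\hmu,+}\le C\mathcal E^2$. Hence
\begin{equation}\label{eq:train}
 \E\big[\cL^-_\hmu(g)-\cL^-_\mu(m)+\|g-\hat m\|^2_{\hmu,+}+T^{-1}\|g-G\|_\cH^2\big]\le C\mathcal E^2 .
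\end{equation}

\emph{Step 2: a PAC-Bayes inequality at low noise.} Let $m^\flat(W)=\E[\tilde X\mid W]$ for $X\sim\mu$. For measurable $F$, define
\[
 e_F(x)=\E\big[\one_{\sigma\le h}\big(|\tilde F(W)-\tilde X|^2-|m^\flat(W)-\tilde X|^2\big)\bigm|X=x\big].
\]
The three points $\tilde F(W)$, $m^\flat(W)$ and $\tilde X$ lie in a ball of radius $Rh$. So
\[
 \mu e_F=\|\tilde F-m^\flat\|^2_{\mu,-},\qquad|e_F|\le4R^2h^2,\qquad\mu e_F^2\le16R^2h^2\,\mu e_F .
\]
Let $b=32R^2h^2$. From $e^{-t}\le1-t+t^2$ on $[-1,1]$ we get $\E\exp\big(\frac Nb(\frac12\mu e_F-\hmu e_F)\big)\le1$. Let $\Pi$ be a fixed law of $F$, and let $Q$ be a law that may depend on $S$. The Donsker--Varadhan and Jensen inequalities give
\begin{equation}\label{eq:pac}
 \E\int\big(\tfrac12\mu e_F-\hmu e_F\big)\,Q(\dd F)\le\frac bN\,\E\KL(Q\|\Pi).
\end{equation}

\emph{Step 3: the choice of $\Pi$ and $Q$.} Let $V$ be the sum of the spaces $V_x$ of Lemma~\ref{lem:rkhs}(c) over an $h$-net of $\M$, so that $\dim V\le Ch^{-d}$. Take an orthonormal basis $(\mathsf e_i)$ of $\cH$ that extends a basis of $V^D$. Let $\Pi$ and $Q$ be the laws of
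\[
 G+\sum_i\varsigma Z_i\mathsf e_i\qquad\text{and}\qquad g+\sum_i\varsigma_iZ_i\mathsf e_i ,
\]
where the $Z_i$ are independent standard Gaussians and $\varsigma^2=bT/N$. We take $\varsigma_i^2=\varsigma^2h^{2k-1}$ if $\mathsf e_i\in V^D$, and $\varsigma_i=\varsigma$ otherwise. Formally these are laws of coefficient sequences. For each $w$ the series converge almost surely, since $\sum_i|\mathsf e_i(w)|^2=DK(w,w)$, and we set $F(w)=0$ where they diverge. The formula for the divergence between Gaussians gives
\[
 \frac bN\KL(Q\|\Pi)\le\frac bN\Big(\frac{\|g-G\|_\cH^2}{2\varsigma^2}+C\ell h^{-d}\Big)\le T^{-1}\|g-G\|_\cH^2+CR^2\ell\,\mathcal E^2 .
\]
Under $Q$, the vector $F(w)-g(w)$ is centred. Its second moment $\mathsf v(w)$ does not depend on $S$, and
\[
 \mathsf v(w)\le C\varsigma^2\big(\dist(K(\cdot,w),V)^2+h^{2k-1}\big).
\]
If $\dist(x,\M)\le h$ and $\sigma\le h$, then Lemma~\ref{lem:rkhs}(c) gives $\E_Z\mathsf v(x+\sigma Z,\sigma)\le C\varsigma^2h^{2k-1}\le CR^2h^{2-d}/N$. The other points $x$ have $\mu$-mass at most $W_2(\mu,\nu)^2/h^2$. So $\mathsf v_0=\min(\mathsf v,4R^2h^2)$ satisfies $\E[\one_{\sigma\le h}\mathsf v_0(W)]\le CR^2\mathcal E^2$ for $X\sim\mu$.

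For $\sigma\le h$, clipping is a contraction onto a ball of radius at most $Rh$. Pointwise, therefore,
\[
 \int|\tilde F-\tilde X|^2\,\dd Q\le|g-X|^2+\mathsf v_0,\qquad\int|\tilde F-\tilde g|^2\,\dd Q\le\mathsf v_0 .
\]
By \eqref{eq:cliplabel} and the optimality of $m$, we have $\E[\one_{\sigma\le h}|m^\flat-\tilde X|^2]\ge\cL^-_\mu(m)-C/N$. These facts give
\[
 \E\int\hmu e_F\,\dd Q\le\E\cL^-_\hmu(g)-\cL^-_\mu(m)+CR^2\mathcal E^2,\qquad
 \int\mu e_F\,\dd Q\ge\tfrac12\|\tilde g-m^\flat\|^2_{\mu,-}-CR^2\mathcal E^2 .
\]
Insert these bounds in \eqref{eq:pac} and add \eqref{eq:train}. Using $\|m^\flat-m\|_\mu\le C/N$, \eqref{eq:clip} and $R^2\le C\ell$, we obtain
\begin{equation}\label{eq:twoscale}
 \E\big[\|\tilde g-m\|^2_{\mu,-}+\|\tilde g-\hat m\|^2_{\hmu,+}\big]\le C\ell^2\mathcal E^2 .
\end{equation}

\emph{Step 4: sampling.} Let $\psi$ and $U_\sigma$ be as in Lemma~\ref{lem:sampler}, with $F=g$. We pass through the quantities
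\[
 \int\psi\,\dd\Q(g),\quad\int U_Np^\hmu_N,\quad\int U_hp^\hmu_h,\quad\int U_hp^\mu_h,\quad\int\psi\,p^\mu_{1/N},\quad\int\psi\,\dd\mu .
\]
All the following bounds are uniform in $\psi$. The first and last differences are at most $C/N$. By Lemma~\ref{lem:sampler} and \eqref{eq:twoscale}, the second and fourth are bounded by a variable of mean at most $CR\ell^2\mathcal E$.

For the third, let $\varepsilon_r=\TV(p^\hmu_r,p^\mu_r)$. Replacing $U_h$ by $\psi$ costs at most $CRh\varepsilon_h$. Since $|\psi-\psi*\varphi_{\sqrt3r}|\le Cr$, doubling $r$ changes $\int\psi\,(p^\hmu_r-p^\mu_r)$ by at most $Cr\varepsilon_r$. Once $r\ge1$, this integral is itself at most $2r\varepsilon_r$. We need at most $C\ell$ doublings, and $\E[r\varepsilon_r]\le C\mathcal E$ for $r\ge h$ by Pinsker's inequality and Lemma~\ref{lem:kl}. In total, $\E W_1(\Q(g),\mu)\le C\ell^{5/2}\mathcal E$.
\end{proof}

\section{Proofs of other results}

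\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

Fix $S$. Here $\E$ averages over the initialisation and the SGD samples, and $\hat\E$ averages over $(X,W)$ with $X\sim\hmu$. Let $\theta_i$ be the $i$-th iterate, let $J_\theta(w)$ be the Jacobian of $f_\theta(w)$ in $\theta$, and let $J=J_{\theta_0}$. Then $\|J(w)\|\le C$. The matrix $K_n(w,w')=J(w)J(w')^\top$ is an average of $n/2$ bounded i.i.d.\ terms with mean $K(w,w')I_D$. So $\E\|K_n(w,w')-K(w,w')I_D\|^2\le C/n$.

\emph{Step 1: the Jacobian is almost constant.} Let $\rho=2\sqrt T$, $\eta=(T^k/n)^{1/3}$ and
\[
 \varepsilon(w)=\sup_{|\theta-\theta_0|\le\rho}\|J_\theta(w)-J(w)\| .
\]
We claim that $\varepsilon\le C$ and $\E\varepsilon(w)^2\le C\eta$. For $k\ge2$, the block of $\sqrt nJ_\theta$ belonging to one neuron is $C\rho^{k-1}$-Lipschitz in that neuron's weights. Hence $\varepsilon^2\le C\rho^{2k}/n$.

For $k=1$, the block changes by at most $C$ times the change in the weights, plus $C$ if $v_j\cdot\bar u$ changes sign. A sign change requires one of two things. Either $|v_j\cdot\bar u|\le\eta$ at initialisation, which has probability at most $\eta$. Or $v_j$ moves by at least $\eta/\sqrt2$, which happens for at most $2\rho^2/\eta^2$ neurons. Hence $\varepsilon\le C$ and $\E\varepsilon^2\le C(\eta+\rho^2/(n\eta^2))\le C\eta$.

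Since $f_{\theta_0}=0$, integrating along a segment gives $|f_\theta(w)-J(w)(\theta-\theta_0)|\le\rho\,\varepsilon(w)$ whenever $|\theta-\theta_0|\le\rho$.

\emph{Step 2: SGD follows the linearised flow.} Let $\partial_t\vartheta_t=-\hat\E[J^\top(J\vartheta_t-X)]$ with $\vartheta_0=0$. The initial loss is at most one, so $|\vartheta_t|^2\le t\int_0^t|\partial_t\vartheta|^2\le T$ for $t\le T$. Let $H=\hat\E[J^\top J]$ and $e_i=\theta_i-\theta_0-\vartheta_{i\gamma}$. As long as $|e_i|\le1$, we have $|\theta_i-\theta_0|\le\rho$ and
\[
 e_{i+1}=(I-\gamma H)e_i-\gamma\xi_i-\gamma\beta_i,\qquad|\xi_i|\le C\rho,\qquad|\beta_i|\le C\rho\,(\|\varepsilon\|_\hmu+\gamma).
\]
Here $\xi_i$ is the stochastic gradient minus its conditional mean. The term $\beta_i$ collects the linearisation error and the error of one Euler step for $\vartheta$.

Set $\xi_i=\beta_i=0$ from the first $i$ with $|e_i|>1$ onwards, and let $e_i'$ solve the modified recursion. Let $M_i=\gamma\sum_{j<i}\xi_j$. For large $N$ we have $0\preceq\gamma H\preceq I$, and summation by parts gives
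\[
 \max_i|e_i'|\le(1+CT)\max_i|M_i|+T\max_i|\beta_i| .
\]
Doob's inequality gives $\E\max_i|M_i|^2\le C\gamma T\rho^2$. By Assumption~\ref{ass:lazy},
\[
 \E\max_i|e_i'|^2\le C(\gamma T^4+T^3\eta)\le CN^{-4}.
\]
The event $\Omega'=\{\max_i|e_i'|\le1\}$ thus has probability at least $1-CN^{-4}$, and $e=e'$ on it. With Step 1, $\E[\one_{\Omega'}|f_T(w)-J(w)\vartheta_T|^2]\le CN^{-4}$ for every $w$.

\emph{Step 3: the linearised flow follows the kernel flow.} The difference $G_t=J\vartheta_t-g^\hmu_t$ satisfies
\[
 \partial_tG_t(w)=-\hat\E[K_n(w,W)G_t(W)]-\zeta_t(w),\qquad\zeta_t(w)=\hat\E\big[(K_n-KI_D)(w,W)(g^\hmu_t(W)-X)\big].
\]
Since $\cL_\hmu(g^\hmu_t)\le1$, we have $\E|\zeta_t(w)|^2\le C/n$. The kernel $K_n$ is positive semi-definite, so $\|G_t\|_\hmu\le\int_0^t\|\zeta_{t'}\|_\hmu\,\dd t'$. Substituting this back gives $\E|G_T(w)|^2\le CT^4/n\le CN^{-4}$.

\emph{Step 4: the samplers.} We have shown that $\E[\one_{\Omega'}|f_T(w)-g^\hmu_T(w)|^2]\le CN^{-4}$ for every $w$. Apply \eqref{eq:girsanov} with $P_1$ the path law for $g^\hmu_T$, which does not depend on the network, and $P_2$ the path law for $f_T$. Then $\E[\one_{\Omega'}\KL(P_1\|P_2)]\le CN^{-2}$, and Pinsker's inequality completes the proof.\qed

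\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $\mathcal C$ be the convex hull of $S\cup\{0\}$. Because $\kappa_{y,\sigma}$ has mean $y$,
\[
 F(y,\sigma)=y+\sigma^2s^\kappa(y,\sigma)=\int m^\hmu(y',\sigma)\,\kappa_{y,\sigma}(\dd y')\in\mathcal C .
\]
We claim that in both cases $Y\sim q$ satisfies $\E\dist(Y,\mathcal C)\le\sqrt D\,\epsilon$, and that its last coordinate has law $\mathcal N(0,\epsilon^2)$.

For the SDE, $\dd(Y/\sigma^2)=\sigma^{-4}F\,\dd\tau+\sigma^{-2}\,\dd\mathsf B_\tau$. So $Y_\epsilon$ is the sum of $\epsilon^2\int\sigma^{-4}F\,\dd\tau$ and a vector with law $\mathcal N(0,\epsilon^2I_D)$. The first term lies in $\mathcal C$, because $\epsilon^2\int\sigma^{-4}\dd\tau\le1$. The claim follows.

For the density $\hat p^\kappa_\epsilon$, the score is $(F-y)/\epsilon^2$. The last coordinate of $F$ vanishes, so the last coordinate of $Y$ is $\mathcal N(0,\epsilon^2)$. Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$. Convexity and integration by parts give
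\[
 \E\dist(Y,\mathcal C)^2\le\E\langle Y-\Pi_{\mathcal C}Y,\ Y-F(Y,\epsilon)\rangle=\epsilon^2\,\E\operatorname{div}(\mathrm{id}-\Pi_{\mathcal C})(Y)\le D\epsilon^2 .
\]

Now let $X\sim\mu$. Since $|X|=1$,
\[
 \dist(X,\mathcal C)\ge1-\max_{y\in\mathcal C}X\cdot y=\min\{1,\dist(X,S)^2/2\}.
\]
For small $c$, the $N$ caps of radius $cN^{-1/d}$ around $S$ have total mass at most $1/2$. So $\E\dist(X,\mathcal C)\ge cN^{-2/d}$. Testing against $\dist(\cdot,\mathcal C)$ and against the absolute value of the last coordinate gives
\[
 W_1(q,\mu)\ge\max\big\{cN^{-2/d}-\sqrt D\,\epsilon,\ \sqrt{2/\pi}\,\epsilon\big\},
\]
which is at least a constant times $N^{-2/d}$ for every $\epsilon$.\qed

\subsection{Proof of Corollary~\ref{cor:copy}}

Take $C$ so large that the right-hand side of \eqref{eq:before} tends to zero in the first case, and that of \eqref{eq:after} in the second. For fixed $y$ and $t\le1/2$, a ball $B_{t\delta}(y)$ that meets $\supp\mu$ lies in a ball of radius $2t\delta$ centred on $\supp\mu$. A union bound therefore gives
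\begin{equation}\label{eq:chance}
 \prob(\dist(y,S)\le t\delta)\le\Gamma(2t)^d .
\end{equation}

In the first case, couple $Y$ optimally with $Y^\infty\sim\mu_T^\infty$, given $S$ and the trained network. The conditional law of $Y^\infty$ is fixed, so $Y^\infty$ is independent of $S$. By \eqref{eq:chance} with $t=2\eta$ and Markov's inequality,
\[
 \prob(\dist(Y,S)\le\eta\delta)\le\Gamma(4\eta)^d+\eta^{-1}\E\,\WN(\mu_T,\mu_T^\infty).
\]
The claim about $\mu_T'$ is the triangle inequality through $\mu^\infty_T$.

In the second case, $\prob(\dist(Y,S)>\eta\delta)\le\eta^{-1}\E\,\WN(\mu_T,\hmu)\to0$. Let $\hmu'$ be the empirical measure of the second sample. Then \eqref{eq:chance} with a small fixed $t$ gives $\E\,\WN(\hmu,\hmu')\ge t(1-\Gamma(2t)^d)\ge c$. The triangle inequality completes the proof.\qed

\end{document}
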